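# The Per-Iteration Sample Complexity of Cold-Start Hypergradient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The MA-DSBO algorithm for decentralized stochastic bilevel optimization restarts its Hessian-inverse subroutine at every iteration, at a cost of $\Theta(\log\frac1\epsilon)$ Hessian samples. We determine how far this budget can be reduced by estimators that use a fixed number of fresh samples, keep no state, and have bounded second moment. Fix the number of agents and the problem constants. The logarithm is necessary if the estimator must have small bias. In high enough dimension, it is also necessary for any useful descent direction computed from one Hessian-vector product per sample. However, descent only needs a mean close to a *positive multiple* of the hypergradient. With full Hessians and a $q$-dimensional lower level, the optimal budget for this task is
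$$\Theta\Big(\min\Big\{q,\ \frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big\}\Big).$$
The upper bound uses a regularized determinant and allows unrestricted computation and communication. The lower bound is an explicit example on which no estimator gets even the sign of the hypergradient right in expectation.

## 1 Introduction

In decentralized stochastic bilevel optimization (DSBO), $n$ agents cooperate to solve
$$\min_{x\in\mathbb R^p}\ \Phi(x)=\frac1n\sum_{i=1}^n f_i(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^q}\frac1n\sum_{i=1}^n g_i(x,y).\tag{1}$$
Each $g_i$ is strongly convex in $y$, and agent $i$ observes noisy derivatives of $f_i$ and $g_i$. The goal is a point with $\mathbb E\|\nabla\Phi\|^2\le\epsilon$.

The hypergradient $\nabla\Phi$ involves the inverse of the average lower-level Hessian. Chen, Huang, Ma and Balasubramanian (2023), cited below as CHMB, handle it with a Hessian-Inverse-Gradient-Product (HIGP) oracle. This oracle starts from zero and runs $N$ steps of a stochastic linear recursion. Its second moment stays bounded, and its bias decays exponentially in $N$. Their algorithm MA-DSBO therefore takes $N=\Theta(\log\frac1\epsilon)$, which is the source of the logarithm in its sample complexity.

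CHMB ask whether a warm start can remove this factor without mini-batches, and later work showed that it can. We ask the complementary question: how small can $N$ be without a warm start?

### 1.1 Our contributions

Let $\eta\asymp\sqrt\epsilon$ be the error tolerated in the estimator's mean, let $\ell=\log(1/\eta)$, and let $\sigma\ge2$ bound the ratio of Hessian noise to strong convexity. Our results concern stateless estimators with a fixed budget and bounded second moment.

- **Small bias costs $\Omega(\sigma^2\ell/n)$ samples per agent**, even with full Hessians and $q=1$ (Theorem 3.2). The HIGP recursion with exact averaging attains this when noise dominates the condition number.
- **Rescaling turns this product into a sum.** With full Hessians, $O(\sigma^2/n+\ell)$ samples give a mean within $\eta$ of $w\nabla\Phi$, for some $w\in[\frac12,2]$ (Theorem 3.3). If $n=1$ or $\ell\ge\sigma^2$, the optimal budget is (Corollary 3.6)
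$$\Theta\Big(\frac{\sigma^2}{n}+\min\Big\{q,\ 1+\frac{\ell}{\log(e+n\ell/\sigma^2)}\Big\}\Big).$$
In high enough dimension, the same guarantee needs $\Omega(\ell)$ Hessian-vector products if products are the only access (Proposition 3.5).
- **The obstruction affects the whole algorithm.** For fixed $n$ and large $q$, no stateless replacement for HIGP preserves MA-DSBO's $O(1/\sqrt K)$ rate with $o(\log K/\log\log K)$ samples per iteration (Theorem 3.7).

### 1.2 Related work

**Hypergradient estimation.** Truncated Neumann series give logarithmic budgets (Agarwal et al., 2017; Ghadimi and Wang, 2018). Warm starts remove the logarithm (Arbel and Mairal, 2022; Dagréou et al., 2022), including in DSBO (Kong et al., 2024; Zhu et al., 2024). Grazzi et al. (2023) obtain optimal total complexity from cold starts with large budgets. We know of no earlier lower bound on the per-iteration sample budget.

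**Oracle lower bounds.** Recent bilevel lower bounds count total oracle calls (Gu et al., 2026; Pan and Yang, 2026). Dereziński et al. (2026) and Shamir (2026) count the exact matrix-vector products needed to solve a linear system. Neither line of work limits the per-call budget of an estimator that sees whole Hessian samples. Our Proposition 3.5 adapts the inverse-trace lower bound of Chewi et al. (2023).

**Unbiased estimation.** The closest idea to our upper bound is determinantal averaging (Dereziński and Mahoney, 2019), which removes inversion bias for sums of independently subsampled rank-one matrices. We handle arbitrary finite-variance noise, with dimension-free bounds, using the regularized determinant of Carleman (1921). We also use U-statistics (Halmos, 1946; Hoeffding, 1948), sign-change counting (Minsky and Papert, 1969), and the three-circles theorem, which Moitra and Saks (2013) applied to estimation.

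**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. $C$ denotes absolute constants that may change from line to line.

*Table 1. Samples per agent per call, for fixed $n$ and problem constants, as $\eta\to0$.*

| Source | Mean is close to | Hessian access | Dimension | Budget |
|---|---|---|---|---|
| CHMB | $\nabla\Phi$ | one product per sample | any | $O(\ell)$ |
| This paper | $\nabla\Phi$ | products or full matrices | any | $\Theta(\ell)$ |
| This paper | $w\nabla\Phi$ | one product per sample | large | $\Theta(\ell)$ |
| This paper | $w\nabla\Phi$ | full matrices | any | $\Theta(\min\{q,\ell/\log\ell\})$ |

## 2 Preliminaries

Fix a point $(x,y)$. One draw by agent $i$ returns
$$(\hat a_i,\hat b_i)=(\nabla_xf_i,\nabla_yf_i)(x,y;\phi),\qquad(\hat J_i,\hat H_i)=(\nabla^2_{xy}g_i,\nabla_y^2g_i)(x,y;\xi).$$
All samples $\phi$ and $\xi$ are independent, across both agents and draws.

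**Assumption 2.1.** The moments $\mathbb E\|\hat a_i\|^2$, $\mathbb E\|\hat b_i\|^2$ and $\mathbb E\|\hat J_i\|_2^2$ are at most $1$. The matrix $\hat H_i$ is symmetric, $\mathbb E\hat H_i\succeq I$, and $\mathbb E\|\hat H_i-\mathbb E\hat H_i\|^2\le\sigma^2$, where $\sigma\ge2$.

The assumptions of CHMB imply this after rescaling $f$, $g$ and $x$, with $\sigma=\max\{2,\sigma_{g,2}/\mu_g\}$. As in CHMB, Hessian noise is measured in the Frobenius norm. An *instance* is a collection of distributions satisfying Assumption 2.1. All our hard instances have $\mathbb E\hat H_i\preceq3I$ and noise only in $\hat H_i$. They use $p=1$, and larger $p$ follows by padding with zeros.

Let $a,b,J,H$ be the network averages of the four means, and put
$$h=a-JH^{-1}b.$$
When $y=y^*(x)$, we have $h=\nabla\Phi(x)$.

**Definition 2.2.** An *$N$-sample estimator* is an integrable function $u$ of $N$ draws from every agent and an independent random seed. It may depend on $n,p,q,\sigma,\eta$. We say that it

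- has *second moment $V$* if $\mathbb E\|u\|^2\le V$ on every instance;
- is *$\eta$-accurate* if $\|\mathbb Eu-h\|\le\eta$ on every instance;
- is *$\eta$-aligned* if every instance has a scalar $w\in[\frac12,2]$ with $\|\mathbb Eu-wh\|\le\eta$.

Computation and communication are unrestricted. Like HIGP, the estimator sees only oracle outputs, so it cannot use the iterates as memory.

Alignment suffices for descent, because it gives $\langle h,\mathbb Eu\rangle\ge\frac14\|h\|^2-\eta^2$. Suppose $\Phi$ is $L_\Phi$-smooth and $x_{k+1}=x_k-\alpha u_k$, with $u_k$ computed at $(x_k,y^*(x_k))$. Summing the descent inequality gives
$$\frac1K\sum_{k<K}\mathbb E\|\nabla\Phi(x_k)\|^2\le\frac{4(\Phi(x_0)-\inf\Phi)}{\alpha K}+2L_\Phi V\alpha+4\eta^2 .$$

From now on, $X_t$ is the network average of the $t$-th Hessian draws. It has mean $H$ and variance at most $s^2:=\sigma^2/n$. We write $\hat a,\hat b,\hat J$ for the network averages from the $N$-th draw.

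## 3 Optimal Per-Iteration Sample Budgets

Our baseline is the HIGP recursion with exact averaging: $z_0=0$, $z_t=z_{t-1}-\gamma(X_tz_{t-1}-\hat b)$, and $u=\hat a-\hat Jz_{N-1}$. The following guarantee is standard.

**Lemma 3.1.** On instances with $H\preceq LI$, the choice $\gamma=1/(L+2\sigma^2/n)$ makes this estimator $(1-\gamma)^{N-1}$-accurate with second moment $6$.

### 3.1 Main challenge

When noise dominates, no accurate estimator improves on this rate beyond constants.

**Theorem 3.2.** Let $q\ge1$ and $V\ge1$. Every $\eta$-accurate $N$-sample estimator with second moment $V$ satisfies
$$\eta\ge\frac{1}{30\sqrt V}\exp\Big(-\frac{98\,nN}{\sigma^2}\Big).$$
This holds even if every sampled Hessian has spectrum in $[1,\kappa]$, where $\kappa=1+\sigma^2/2$.

The last sentence shows that the $O(\kappa\ell)$ budget of the single-agent Neumann series is also optimal.

A bound on bias does not yet bound algorithms, however. If $q=1$, then $Hh=Ha-Jb$ points along $h$ and has an unbiased estimator from a single draw. Multiplying by $H$ has removed the pole of $H^{-1}$. The challenge is to determine how much this cancellation achieves in high dimension.

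### 3.2 A determinant-weighted oracle

The factor $\det H$ removes the pole, but its size varies exponentially with $q$. We therefore normalize by a pilot estimate and cancel the linear term of the determinant. For an integer $k$, define
$$\pi(z)=\begin{cases}e^{-z},&k<2q,\\(1-z/q)^q,&k\ge2q,\end{cases}$$
$$\delta(A)=\pi(\operatorname{tr}A)\det(I+A),\qquad\Gamma(A)=\pi(\operatorname{tr}A)\operatorname{adj}(I+A).$$
Let $F=\operatorname{diag}(\delta,\Gamma)$. Write its Taylor series as $F(A)=\sum_{j\ge0}F_j[A,\dots,A]$, with $F_j$ symmetric and $j$-linear. Note that $F_0=I$.

> **Algorithm 1** (with $m+k+1\le N$).
> 1. From $X_1,\dots,X_m$, compute the robust pilot $H_0\succeq I$ of Lemma A.2.
> 2. Set $A_t=H_0^{-1/2}X_{m+t}H_0^{-1/2}-I$ for $1\le t\le k$.
> 3. Let $U_j$ be the average of $F_j[(A_t)_{t\in S}]$ over the $j$-element subsets $S$ of $\{1,\dots,k\}$.
> 4. Set $\operatorname{diag}(\hat\delta,\hat\Gamma)=\sum_{j=0}^kU_j$.
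> 5. Output $u=\hat\delta\,\hat a-\hat JH_0^{-1/2}\hat\Gamma H_0^{-1/2}\hat b$.

**Theorem 3.3.** There is an absolute constant $C$ such that the following holds. Let $N\ge C(1+\sigma^2/n)$, $k=\lfloor N/5\rfloor-1$ and $m=4(k+1)$. Then Algorithm 1 has second moment $9$ and is $\eta$-aligned with
$$\eta=\Big(\frac{C\sigma^2}{nN}\Big)^{N/20}.$$
If also $N\ge15q$, it is $0$-aligned.

### 3.3 Lower bounds for aligned estimators

Define
$$\eta(N,n)=\Big(\frac{\min\{1,\sigma/\sqrt{N+1}\}}{33\,n}\Big)^{N+1}.$$

**Theorem 3.4.** If $N<q$, every $N$-sample estimator has an instance on which
$$|h|\ge\eta(N,n)\qquad\text{and}\qquad h\cdot\mathbb Eu\le0.$$
If $N\ge q$, some $N$-sample estimator satisfies $\mathbb Eu=\det(H)\,h$ on every instance.

The lower bound needs no second-moment assumption. Thus $N=q$ is the exact threshold for always obtaining the right direction in expectation.

The super-exponential decay in Theorem 3.3 cannot be achieved with one product per sample.

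**Proposition 3.5.** Fix $Q\ge1$ and $V$, and let $q$ be sufficiently large. Suppose an $\eta$-aligned estimator with second moment $V$ accesses the $\hat H_i$ only through $Q$ adaptive matrix-vector products in total. Then $\eta\ge9^{-4Q-2}$.

Let $N_{\rm acc}$ and $N_{\rm al}$ be the smallest budgets of $\eta$-accurate and $\eta$-aligned estimators with second moment $9$.

**Corollary 3.6.** Let $\eta\le10^{-4}$. The implied constants below are absolute.

1. On instances with $\mathbb E\hat H_i\preceq LI$, where $L\ge3$, we have $N_{\rm acc}=\Omega(\sigma^2\ell/n)$ and $N_{\rm acc}=O((L+\sigma^2/n)\ell)$.
2. If $n=1$ or $\ell\ge\sigma^2$, then
$$N_{\rm al}=\Theta\Big(\frac{\sigma^2}n+\min\Big\{q,\ 1+\frac{\ell}{\log(e+n\ell/\sigma^2)}\Big\}\Big).$$
3. Let $n=1$ and $q\ge\ell$, fix $\sigma$, and restrict to instances with $\|\hat H-H\|\le\sigma$ almost surely. Then $N_{\rm al}=(2+o(1))\,\ell/\log\ell$ as $\eta\to0$.

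### 3.4 Consequences for MA-DSBO

The outer loop of MA-DSBO starts from zero and iterates
$$x_{i,k+1}=\sum_jw_{ij}x_{j,k}-\alpha_kr_{i,k},\qquad r_{i,k+1}=(1-\alpha_k)r_{i,k}+\alpha_ku_{i,k}.\tag{2}$$
Here $W=(w_{ij})$ is symmetric and doubly stochastic, with $\rho=\|W-\mathbf 1\mathbf 1^\top/n\|_2<1$. Bars denote averages over agents. Agent $i$ draws its samples at $(x_{i,k},y_{i,k})$. We allow $y_{i,k}$ to be arbitrary, including the exact lower-level solution.

**Theorem 3.7.** Suppose each agent computes $u_{i,k}$ by applying a fixed $N$-sample estimator with second moment $V$ to fresh draws and a fresh seed. Let $q>nN$ and $S>0$. There is a problem (1), with identical agents and unbiased bounded-variance oracles, that has the following properties.

- It satisfies Assumptions 2.1–2.4 of CHMB, with absolute smoothness constants and $\sigma_{g,2}=\sigma$.
- $\Phi(0)-\inf\Phi\le1+4\sqrt{nVS}/(1-\rho)$.
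- For all deterministic stepsizes $\alpha_k\in[0,1]$ with $\sum_k\alpha_k^2\le S$,
$$\inf_k\mathbb E|\nabla\Phi(\bar x_k)|^2\ge\tfrac12\,\eta(nN,1)^2.$$

CHMB run $K$ iterations with $\alpha_k=\Theta(1/\sqrt K)$, so $S=O(1)$. With the other parameters fixed, a dimension-free $O(1/\sqrt K)$ guarantee therefore forces $N=\Omega(\log K/\log\log K)$.

### 3.5 Proof sketch

**Lower bounds.** If a Hessian sample takes two values, then $\mathbb Eu$ is a polynomial in the mixing probability. Bounded second moment limits its growth in the complex plane, so it cannot imitate a pole too closely. This gives Theorem 3.2. For Theorem 3.4, we combine $N+1$ poles so that $h$ changes sign $N+1$ times, which a polynomial of degree $N$ cannot do. Spreading the noise over these coordinates leaves $\sigma/\sqrt{N+1}$ for each, and this produces the $\log\log$ factor.

**Upper bound.** The function $F$ is entire and grows at most like $e^{\|A\|^2}$ in every dimension. Its $j$-th Taylor coefficient is therefore at most $C^j/\sqrt{j!}$. The pilot error has sub-Gaussian moments up to the order we need, and this coefficient decay absorbs them.

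## 4 Conclusion

For fixed problem constants, the logarithmic budget of HIGP is optimal among stateless, fixed-budget estimators with bounded second moment and small bias. In high dimension, beating it requires both a rescaled mean and more than one product per sample. Together these save exactly a $\log\log\frac1\epsilon$ factor, and they make the dependence on the noise additive. The optimal noise dependence for aligned estimators that use only Hessian-vector products remains open.

## References

- Agarwal, Bullins, Hazan (2017). Second-order stochastic optimization for machine learning in linear time. *JMLR*.
- Arbel, Mairal (2022). Amortized implicit differentiation for stochastic bilevel optimization. *ICLR*.
- Bally, Caramellino (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli*.
- Carleman (1921). Zur Theorie der linearen Integralgleichungen. *Math. Z.*
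- Chen, Huang, Ma, Balasubramanian (2023). Decentralized stochastic bilevel optimization with improved per-iteration complexity. *ICML*; arXiv:2210.12839.
- Chewi, de Dios Pont, Li, Lu, Narayanan (2023). Query lower bounds for log-concave sampling. *FOCS*.
- Dagréou, Ablin, Vaiter, Moreau (2022). A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. *NeurIPS*.
- Dereziński, Epperly, Meyer (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
- Dereziński, Mahoney (2019). Distributed estimation of the inverse Hessian by determinantal averaging. *NeurIPS*.
- Devroye, Lerasle, Lugosi, Oliveira (2016). Sub-Gaussian mean estimators. *Ann. Statist.*
- Ghadimi, Wang (2018). Approximation methods for bilevel programming. arXiv:1802.02246.
- Grazzi, Pontil, Salzo (2023). Bilevel optimization with a lower-level contraction: optimal sample complexity without warm-start. *JMLR*.
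- Gu, Wu, Yang (2026). An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905.
- Halmos (1946). The theory of unbiased estimation. *Ann. Math. Statist.*
- Hoeffding (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*
- Kong, Zhu, Lu, Huang, Yuan (2024). Decentralized bilevel optimization over graphs: loopless algorithmic update and transient iteration complexity. arXiv:2402.03167.
- Minsky, Papert (1969). *Perceptrons*.
- Moitra, Saks (2013). A polynomial time algorithm for lossy population recovery. *FOCS*.
- Nemirovski, Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*.
- Pan, Yang (2026). Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.
- Shamir (2026). A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.
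- Zhu, Kong, Lu, Huang, Yuan (2024). SPARKLE: a unified single-loop primal-dual framework for decentralized bilevel optimization. arXiv:2411.14166.

## Appendix A. Analysis

### A.1 Accurate estimators

**Proof of Lemma 3.1.** Taking expectations in the recursion gives $\mathbb Ez_t-H^{-1}b=-(I-\gamma H)^tH^{-1}b$, which proves the bias bound. Since $\gamma s^2\le\frac12$,
$$\mathbb E\|z_t\|^2\le\mathbb E\big((1-\gamma)\|z_{t-1}\|+\gamma\|\hat b\|\big)^2+\gamma^2s^2\,\mathbb E\|z_{t-1}\|^2\le(1-\tfrac\gamma2)\mathbb E\|z_{t-1}\|^2+\gamma.$$
Hence $\mathbb E\|z_t\|^2\le2$. As $\hat J$ is independent of $z_{N-1}$, we get $\mathbb E\|u\|^2\le6$. ∎

**Proof of Theorem 3.2.** Take $q=1$, since larger $q$ follows by padding with an identity block. Let $a=0$ and $J=b=1$. Every agent draws $\hat H\in\{1,\kappa\}$ with mean $2+z$, where $z\in[-1,1]$. The variance is $(1+z)(\kappa-2-z)\le2(\kappa-1)=\sigma^2$, and $h=-1/(2+z)$.

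Relative to $z=0$, the $nN$ draws have likelihood ratio
$$\mathcal L_z=\prod\Big(1+\frac{z(\hat H-2)}{\kappa-2}\Big).$$
Put $\nu=nN/(\kappa-2)\le4nN/\sigma^2$. For every complex $z$,
$$\mathbb E_0|\mathcal L_z|^2=\Big(1+\frac{|z|^2}{\kappa-2}\Big)^{nN}\le e^{\nu|z|^2}.\tag{3}$$
The polynomial $P(z)=\mathbb E_0[u\mathcal L_z]$ equals $\mathbb E_zu$ on $[-1,1]$. By Cauchy–Schwarz, $|P(z)|\le\sqrt Ve^{\nu|z|^2/2}$ on $\mathbb C$.

Let $G(z)=1+(2+z)P(z)$. Then $|G|\le3\eta$ on $[-1,1]$, while $G(-2)=1$. Let $\mathcal M(r)$ be the maximum of $|G((\zeta+\zeta^{-1})/2)|$ on $|\zeta|=r$, and put $r_0=2+\sqrt3$. We have $\mathcal M(1)\le3\eta$ and $\mathcal M(r_0)\ge1$. On $|\zeta|=r_0^2$ the argument of $G$ has modulus at most $7$, so $\mathcal M(r_0^2)\le10\sqrt Ve^{49\nu/2}$. Hadamard's three-circles theorem gives
$$1\le\mathcal M(r_0)^2\le\mathcal M(1)\,\mathcal M(r_0^2)\le30\,\eta\sqrt V\,e^{98nN/\sigma^2}.\qquad∎$$

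**Lemma A.1.** If $\eta\le1/12$, every $\eta$-aligned estimator with second moment $V$ has $nN\ge\frac{\sigma^2}4\log\big(1+\frac1{144V}\big)$.

*Proof.* Use the same family with $a=2/3$, so that $h=\pm1/3$ at $z=\pm1$. Alignment gives $P(1)-P(-1)\ge1/3-2\eta\ge1/6$. By (3) and Cauchy–Schwarz, $|P(\pm1)-P(0)|\le\sqrt{V(e^\nu-1)}$. Hence $e^\nu\ge1+1/(144V)$. ∎

### A.2 The determinant-weighted oracle

The pilot combines the metric median of means (Nemirovski and Yudin, 1983) with selection across confidence levels, as in Devroye et al. (2016).

**Lemma A.2.** From $X_1,\dots,X_m$ one can compute $H_0\succeq I$ such that, for an absolute constant $C_0$,
$$\mathbb E\|H_0-H\|^{2j}\le(C_0\,j\,s^2/m)^j\qquad\text{for all integers }1\le j\le m/4.$$
If $\|X_t-H\|\le s$ almost surely, then $\|H_0-H\|\le s$ and the bound holds for all $j\ge1$.

*Proof.* For each $l\le m$, form $l$ disjoint groups of size $\lfloor m/l\rfloor\ge m/(2l)$. Around each group mean, take the smallest ball that contains more than $l/2$ of the group means. Let $M_l$ be the group mean whose ball is smallest.

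If more than $l/2$ group means lie within $r$ of $H$, then this smallest radius is at most $2r$. Two majorities intersect, so $\|M_l-H\|\le3r$. Put $r_l=12s\sqrt{2l/m}$. Chebyshev's inequality and a union bound over sets of groups give
$$\mathbb P(\|M_l-H\|>t\,r_l)\le2^l(4t)^{-l}=(2t)^{-l}\qquad(t\ge1).\tag{4}$$

Let $\hat l$ be the least $l$ such that $\|M_l-M_{l'}\|\le2r_{l'}$ for all $l'\in[l,m]$. Let $H_0$ be the Frobenius projection of $M_{\hat l}$ onto $\{B:B\succeq I\}$. The projection does not increase the distance to $H$.

Let $l^*$ be the largest $l$ with $\|M_l-H\|>r_l$, or $0$ if there is none. By (4), $\mathbb P(l^*=l)\le2^{-l}$. There are two cases.

- If $l^*=l<m$, then $\hat l\le l+1$, so $\|H_0-H\|\le3r_{l+1}$.
- If $l^*=m$, then $\|H_0-H\|\le2r_m+\|M_m-H\|\le3\|M_m-H\|$.

For $j\le m/4$, integrating (4) gives
$$\mathbb E\big[\|M_m-H\|^{2j};\,l^*=m\big]\le2^{-m}r_m^{2j}\Big(1+\frac{2j}{m-2j}\Big)\le2^{1-m}r_m^{2j}.$$
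Therefore $\mathbb E\|H_0-H\|^{2j}\le4\sum_{l\ge1}2^{-l}(3r_l)^{2j}$. The claim follows from $\sum_l2^{-l}l^j\le(Cj)^j$.

For bounded noise, every group mean lies within $s$ of $H$, and $s^2\le4js^2/m$ whenever $j>m/4$. ∎

The next proof includes the standard argument for Carleman's inequality.

**Lemma A.3.** Let $\|F_j\|$ be the supremum of $\|F_j[B_1,\dots,B_j]\|_2$ over $\|B_i\|\le1$. For $j\ge1$,
$$\|F_j\|\le2e^{2j}j^{-j/2}\qquad\text{and}\qquad\|F_j\|\le2\cdot5^j/\sqrt{j!}.$$

*Proof.* Let $A$ be a complex matrix, and let $s_1\ge\dots\ge s_q$ be the singular values of $I+A$. We have $t\le e^{(t^2-1)/2}$ for $t\ge0$, and $\sum_i(s_i^2-1)=2\operatorname{Re}\operatorname{tr}A+\|A\|^2$. Hence both $|\det(I+A)|=\prod_{i\le q}s_i$ and $\|\operatorname{adj}(I+A)\|_2=\prod_{i<q}s_i$ are at most
$$\exp\big(\operatorname{Re}\operatorname{tr}A+\tfrac12\|A\|^2+\tfrac12\big).$$
The same scalar inequality gives $|\pi(z)|\le\exp(-\operatorname{Re}z+|z|^2/(2q))$ for either choice of $\pi$. Since $|\operatorname{tr}A|^2\le q\|A\|^2$, we obtain $\|F(A)\|_2\le2e^{\|A\|^2}$.

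The coefficient of $z_1\cdots z_j$ in $F(\sum_iz_iB_i)$ is $j!\,F_j[B_1,\dots,B_j]$. Cauchy's estimate on the torus $|z_i|=j^{-1/2}$ gives $\|F_j\|\le2e^jj^{j/2}/j!$. Both claims follow from $j!\ge(j/e)^j$. ∎

**Proof of Theorem 3.3.** Put $A=H_0^{-1/2}HH_0^{-1/2}-I$ and $\tau=\|A\|\le\|H_0-H\|$. Given the pilot, the matrices $E_t=A_t-A$ are independent and centered, with $\mathbb E\|E_t\|^2\le s^2$.

*Second moment.* Expanding by multilinearity,
$$U_j=\sum_{i=0}^j\binom ji\binom ki^{-1}\sum_{|T|=i}F_j[A,\dots,A,(E_t)_{t\in T}].$$
Apply this to a vector $v$ that is determined by the pilot and $\hat b$, and condition on both. Terms with different $T$ are orthogonal. Using $\binom ki\ge(k/j)^i$, the conditional $L^2$ norm of $U_jv$ is at most
$$\|v\|\,\|F_j\|\sum_{i=0}^j\binom ji\tau^{j-i}s^i\binom ki^{-1/2}\le\|v\|\,\|F_j\|\big(\tau+s\sqrt{j/k}\big)^j.$$
We need $v=(1,0)$ and $v=(0,H_0^{-1/2}\hat b)$. In the second case $\|v\|\le\|\hat b\|$, and $\hat b$ is independent of the pilot. Lemmas A.2 and A.3 and Minkowski's inequality give, for $1\le j\le k$,
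$$\|U_jv\|_{L^2}\le2\Big(e^2s\big(\sqrt{C_0/m}+1/\sqrt k\big)\Big)^j\le2\cdot5^{-j}.\tag{5}$$
The last step holds once $m,k\ge C_1s^2$ for an absolute constant $C_1$.

These bounds sum to at most $\frac12$. Thus $w:=\mathbb E\hat\delta\in[\frac12,\frac32]$. By independence of $\hat a$ and $\hat J$ from the factors they multiply, each of the two terms of $u$ has $L^2$ norm at most $\frac32$. Hence $\mathbb E\|u\|^2\le9$.

*Alignment.* Given the pilot, $\sum_{j\le k}U_j$ has mean $F_{\le k}(A)$, the Taylor polynomial of degree $k$. The untruncated function satisfies
$$H_0^{-1/2}\Gamma(A)H_0^{-1/2}=\delta(A)H^{-1}.$$
Since $\|J\|_2$, $\|b\|$, $\|H^{-1}\|_2$ and $\|H_0^{-1}\|_2$ are at most $1$,
$$\|\mathbb Eu-wh\|\le2\,\mathbb E\|F(A)-F_{\le k}(A)\|_2.$$
If $k\ge2q$, then $F$ is a polynomial of degree at most $2q$, and the right side vanishes. This covers $N\ge15q$.

Otherwise $\pi(z)=e^{-z}$. Each eigenvalue $\lambda$ of $A$ exceeds $-1$, so $0<(1+\lambda)e^{-\lambda}\le1$ and $e^{-\lambda}<e$. It follows that $\|F(A)\|_2\le e$. Put $\theta=10\tau/\sqrt{k+1}$. Lemma A.3 and $(k+1)^j/j!\le e^{k+1}$ give
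$$\|F_j[A,\dots,A]\|_2\le2e^{(k+1)/2}(\theta/2)^j.$$
If $\theta\le1$, sum this over $j>k$. If $\theta>1$, sum it over $j\le k$ and add $\|F(A)\|_2$. In both cases the remainder is at most $(e+4e^{(k+1)/2})\theta^{k+1}$. Consequently
$$\|\mathbb Eu-wh\|\le\mathbb E\Big(\frac{C\tau}{\sqrt{k+1}}\Big)^{k+1}.\tag{6}$$
By Cauchy–Schwarz and Lemma A.2 with $j=k+1$, this is at most $(Cs^2/m)^{(k+1)/2}$. The theorem follows because $k+1\ge N/10$. ∎

### A.3 Lower bounds for aligned estimators

**Proof of Theorem 3.4.** Let $M=N+1\le q$ and $d=\min\{1,\sigma/\sqrt M\}$. Set
$$D=\operatorname{diag}(d/M,\,2d/M,\,\dots,\,d,\,0,\dots,0).$$
Agent 1 draws $2I+\varsigma D$, where $\varsigma=\pm1$ has mean $t\in[-1,1]$. The other agents always draw $2I$. Since $\|D\|\le\sigma$ and $\|D\|_2\le1$, the Hessian conditions of Assumption 2.1 hold.

Put $\lambda=d/(2n)\le\frac12$ and $\lambda_j=j\lambda/M$ for $0\le j\le M$. Then $H_{jj}=2(1+t\lambda_j)$ for $1\le j\le M$.

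Let $T_M$ be the Chebyshev polynomial of degree $M$, with roots $\omega_1,\dots,\omega_M$. Partial fractions give
$$\frac{T_M(t)}{\prod_{j=1}^M(1+t\lambda_j)}=\sum_{j=0}^M\frac{\beta_j}{1+t\lambda_j},\qquad|\beta_j|=\frac{2^{M-1}\prod_l|1+\lambda_j\omega_l|}{\prod_{0\le i\le M,\,i\ne j}|\lambda_j-\lambda_i|}.$$
The roots are symmetric about zero, so $\prod_l|1+\lambda_j\omega_l|\le1$. The denominator equals $(\lambda/M)^Mj!\,(M-j)!$. Therefore
$$\sum_j|\beta_j|\le2^{M-1}\Big(\frac M\lambda\Big)^M\frac{2^M}{M!}\le\frac12\Big(\frac{4e}\lambda\Big)^M.$$

Let $c=(\lambda/(4e))^M$ and $a=c\beta_0$. For $1\le j\le M$, choose $J_jb_j=-2c\beta_j$ with $|J_j|=|b_j|$. Set the other coordinates of $J$ and $b$ to zero. Then $|a|,\|J\|,\|b\|\le1$, none of these depends on $t$, and
$$h(t)=\frac{c\,T_M(t)}{\prod_{j=1}^M(1+t\lambda_j)}.$$
At the points $t_l=\cos(l\pi/M)$, for $0\le l\le M$, the sign of $h$ is $(-1)^l$. Each factor in the denominator lies in $[\frac12,\frac32]$, so
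$$1\ge|h(t_l)|\ge\Big(\frac{\lambda}{6e}\Big)^M\ge\eta(N,n).$$

The estimator sees $N$ independent signs and otherwise only data that do not depend on $t$. Thus
$$\mathbb E_tu=\sum_{\varsigma\in\{\pm1\}^N}\mathbb E[u\mid\varsigma]\prod_{i=1}^N\frac{1+t\varsigma_i}2$$
is a polynomial in $t$ of degree at most $N$. If $h(t_l)\,\mathbb E_{t_l}u>0$ for every $l$, this polynomial would be nonzero and have $N+1$ roots. That is impossible, which proves the first claim.

Now let $N\ge q$. Estimate $\det H$ by the determinant of the matrix whose $t$-th row comes from $X_t$. Estimate each cofactor of $H$ in the same way from $X_1,\dots,X_{q-1}$. These estimates are unbiased by multilinearity. The cofactor estimates are independent of $\hat J$ and $\hat b$, and the determinant estimate is independent of $\hat a$. Combining them gives mean $\det(H)a-J\operatorname{adj}(H)b=\det(H)h$. ∎

For Proposition 3.5 we use two published results.

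- **Block Krylov reduction** (Chewi et al., 2023). Let $Q^2<q$ and $H=O^\top\Lambda O$, where $O$ is Haar orthogonal and $\Lambda$ is an independent diagonal matrix. Let $z_1,\dots,z_Q$ be independent standard Gaussian vectors. The transcript of any deterministic algorithm making $Q$ adaptive products with $H$ can be simulated in distribution from $(H^jz_i)_{1\le i\le Q,\,0\le j\le Q}$, without knowledge of $\Lambda$ or its law.
- **Prokhorov's theorem** (see Bally and Caramellino, 2016). Consider i.i.d. random vectors with finite, nonsingular covariance. If some convolution power of their law has a nonzero absolutely continuous component, then the central limit theorem holds in total variation.

**Proof of Proposition 3.5.** Let $M=4Q+1$ and $\theta_l=1+2l/M$ for $0\le l\le M$. Let $\nu_+$ give mass $2^{1-M}\binom Ml$ to $\theta_l$ for even $l$, and let $\nu_-$ do the same for odd $l$. An $M$-th finite difference annihilates polynomials of degree below $M$. Hence these probability measures have equal moments through degree $4Q$. For $\mu_\pm=\int\theta^{-1}d\nu_\pm$, the same finite difference gives
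$$\Delta:=\mu_+-\mu_-=\frac{2^{1-M}M!\,(2/M)^M}{\prod_l\theta_l}\ge2\cdot9^{-M}.$$

Give all agents the same noiseless Hessian $H=O^\top\Lambda O$, with the entries of $\Lambda$ i.i.d. from $\nu_\pm$. Take $b=J^\top=e_1$ and $a=(\mu_++\mu_-)/2$. By the law of large numbers, $h\to\mp\Delta/2$ in probability as $q\to\infty$. Also $|h|\le1$. Alignment therefore implies
$$\mathbb E_-u-\mathbb E_+u\ge\Delta/2-2\eta-o(1).\tag{7}$$

The joint law of the Krylov vectors is rotation invariant. Given their Gram matrix, they consequently have the same conditional law under both priors. The distinct Gram entries form a sum of $q$ independent copies of
$$(\theta^j\zeta_i\zeta_{i'})_{0\le j\le2Q,\ i\le i'},\qquad\theta\sim\nu_\pm,\quad\zeta\sim\mathcal N(0,I_Q).$$
This vector has the same mean and covariance under both priors.

Each prior has $2Q+1$ atoms. Consider $Q(2Q+1)$ copies, on the event that each atom occurs $Q$ times. Their sum is an invertible Vandermonde transform of independent full-rank Wishart matrices, so it has a density. This also shows that the covariance is nonsingular.

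By Prokhorov's theorem, the two Gram laws have total variation distance $o(1)$. By the reduction, applied for each value of the seed, so do the two laws of $u$, uniformly over estimators. Cauchy–Schwarz gives $|\mathbb E_-u-\mathbb E_+u|\le2\sqrt{V\cdot\mathrm{TV}}=o(1)$. With (7), we obtain $\eta\ge\Delta/4-o(1)\ge9^{-4Q-2}$ for large $q$. ∎

**Proof of Corollary 3.6.** Part 1 follows from Lemma 3.1 and Theorem 3.2.

For the upper bound in part 2, put $Y=\ell/s^2$ and $N=\lceil C'(1+s^2+\ell/\log(e+Y))\rceil$. Let $C$ be the constant of Theorem 3.3. For large $C'$ we have $N/(Cs^2)\ge\sqrt{e+Y}$, and hence $N\log(N/(Cs^2))\ge20\ell$. So this budget suffices. The $0$-aligned case of the theorem gives the alternative budget $O(s^2+q)$.

For the lower bound, Lemma A.1 gives $N\ge1$ and $N=\Omega(s^2)$. If $N<q$, then Theorem 3.4 forces $\eta\ge\eta(N,n)/2$, that is,
$$\ell\le\log2+(N+1)\log\big(33n\max\{1,\sqrt{N+1}/\sigma\}\big).\tag{8}$$
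If $N+1\ge\ell$, there is nothing more to prove. Otherwise, when $n=1$ or $\ell\ge\sigma^2$, the last logarithm is $O(\log(e+n\ell/\sigma^2))$. This proves part 2.

For part 3, replace $d$ by $d/2$ in the proof of Theorem 3.4, so that the noise is bounded by $\sigma$. Then (8) holds with $66$ in place of $33$, and it gives $N\ge(2-o(1))\ell/\log\ell$.

Conversely, run Algorithm 1 with $m=\lceil C_1\sigma^2\rceil$ and $k=N-m-1$. Lemma A.2 now holds for all $j$, so (5) remains valid. Since $\tau\le\sigma$, (6) bounds the error by $(C\sigma/\sqrt{k+1})^{k+1}$. This is at most $\eta$ for some $k=(2+o(1))\ell/\log\ell$. ∎

### A.4 The outer loop

**Proof of Theorem 3.7.** Use the family from Theorem 3.4, built for one agent and $nN$ draws, and give every agent this same distribution. The average output $\bar u$ is a function of $nN$ signs. Hence some $t$ satisfies $\eta(nN,1)\le|h|\le1$ and $h\,\mathbb E\bar u\le0$. Assume $h>0$, since the other case is its mirror image.

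Let $R=4\sqrt{nVS}/(1-\rho)$. Define $\psi$ by $\psi(0)=0$ and $\psi'(x)=-\min\{1,(-R-x)_+\}$. Set
$$f_i(x,y)=ax+b^\top y+\psi(x),\qquad g_i(x,y)=\tfrac12y^\top(2I+tD)y+xJy.$$
All oracles are exact, except that the lower-level Hessian oracle returns $2I+\varsigma D$. The assumptions of CHMB hold, with zero heterogeneity. Moreover $\Phi(x)=hx+\psi(x)\ge-(R+1)$.

First run (2) with $\psi$ removed. The law of the draws then does not depend on $(x,y)$, so the vectors $(u_{i,k})_i$ are i.i.d. in $k$. With $v_k=\bar x_k-\bar r_k$,
$$v_{k+1}=v_k-\alpha_k\bar u_k,\qquad\bar x_{k+1}=(1-\alpha_k)\bar x_k+\alpha_kv_k.$$
Thus $v_k$ has nonnegative drift, and $\bar x_k\ge\min_{j\le k}v_j$. Kolmogorov's inequality gives
$$\mathbb P\big(\inf_k\bar x_k<-R/2\big)\le4VS/R^2\le\tfrac14.$$

By convexity, $\mathbb Er_{i,k}^2\le V$. Unrolling (2) and applying Young's convolution inequality gives
$$\sum_k\sum_i\mathbb E(x_{i,k}-\bar x_k)^2\le\frac{nVS}{(1-\rho)^2}.$$
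By Markov's inequality, some $|x_{i,k}-\bar x_k|$ exceeds $R/2$ with probability at most $\frac14$.

With probability at least $\frac12$, all iterates therefore stay in $[-R,\infty)$, where $\psi$ vanishes. On this event the run coincides with the run on the actual problem, and $\nabla\Phi(\bar x_k)=h$ for every $k$. ∎

## Appendix B. Discussion

**Random budgets.** Suppose an estimator with second moment $V$ stops after a random number $\mathcal N$ of draws per agent. Replacing its output by zero on $\{\mathcal N>N\}$ gives an $N$-sample estimator, and moves the mean by at most $\sqrt{V\,\mathbb P(\mathcal N>N)}$. By Theorem 3.4, for each $N<q$, a $0$-aligned estimator has $\mathbb P(\mathcal N>N)\ge\eta(N,n)^2/(4V)$ on some instance. This constrains the tail of the budget, but it does not exclude a constant expected budget.

**Scope.** Our lower bounds concern samples per iteration. They do not imply a logarithmic loss in total sample complexity, because larger budgets can also reduce variance. Algorithm 1 establishes the optimal sample count, and we make no claim about its computational or communication cost. When $n>1$ and $\ell<\sigma^2$, Theorems 3.3 and 3.4 still hold, but we do not claim that they match.
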